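# Larger Internal Models: A Sharp Logarithmic Limit for Rejecting Incommensurate Sinusoids under Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internal Model MPC steers a constrained linear system to the best admissible reference generated by its internal model. If the constraints prevent exact regulation, one may hope to improve this reference by adding frequencies to the model. We determine how much this can achieve when the disturbance has $k$ rationally independent frequencies. For every linear plant with compact polytopic constraints, a model of order $M$ does no better in mean square than the minimal model does once each constraint is relaxed by $\frac2\pi\ln M+3$ half-widths. The constant $2/\pi$ is optimal. For a scalar delay plant with bounded input, equal amplitudes and fixed disturbance power, we also find the exact limit of the best error as $k\to\infty$. It is the error of the best bounded static nonlinearity with bandwidth proportional to $\ln M/\sqrt k$. In this limit, models of order $e^{o(\sqrt k)}$ reject a vanishing fraction of the disturbance.

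*Keywords:* Model predictive control, output regulation, fundamental limits

## 1. Introduction

Model predictive control (MPC) with artificial references stays feasible when the desired behavior conflicts with the constraints, and it converges to the best admissible substitute (Limon et al., 2008). The substitute comes from a fixed class, such as constants or sinusoids (Krupa et al., 2023). The Internal Model MPC (IMMPC) of Brändle and Allgöwer (2025) combines this idea with the internal model principle (Francis and Wonham, 1976). Its references solve a linear difference equation, which the designer selects so that the disturbance solves it too. Convergence to the optimal reachable output therefore means optimality within the chosen class.

Without constraints, the frequencies of the disturbance suffice. With constraints, further frequencies help, because they can flatten the peaks of the input. Adding oscillators is an established remedy in nonlinear periodic regulation (Astolfi et al., 2021). Moreover, the robust IMMPC (Brändle and Allgöwer, 2026) admits every solution of the difference equation that respects its tightened constraints. However, lower bounds on the order of an internal model, such as those of Laakkonen and Paunonen (2016), concern exact regulation without constraints. They do not say what a larger model gains here.

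In this work, we answer this question for rationally independent frequencies. We first bound the gain by $\frac2\pi\ln M+3$ for every plant with compact polytopic constraints, every choice of added frequencies and every tuning. For a scalar delay plant, we then construct models that attain the constant $2/\pi$. For the same plant with many equal sinusoids, we obtain the entire limiting trade-off between order and error. The proofs build on ideas of Pisier (1980) and Bourgain (1984) from Banach space theory, as detailed in Section 5.

*Notation.* The torus $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$ carries the uniform probability measure. We write $\mathbb E$ for expectation and $\|\cdot\|_2$ for the root mean square (RMS). The spectrum of a trigonometric polynomial $U=\sum_{\alpha\in\mathbb Z^k}\hat U(\alpha)e^{i\alpha^\top\theta}$ is the support of $\hat U$. With unit vectors $e_j$, we set
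$$|\alpha|=\sum_j|\alpha_j|,\qquad \|\hat U\|_1=\sum_\alpha|\hat U(\alpha)|,\qquad \operatorname{amp}_j(U)=2|\hat U(e_j)|.$$
The Poisson kernel is $P_r(\vartheta)=\sum_{n\in\mathbb Z}r^{|n|}e^{in\vartheta}>0$ for $-1<r<1$.

For $0\le\beta<\infty$, the class $\mathcal B_\beta$ consists of the entire functions that are real on $\mathbb R$ and satisfy $|f(z)|\le e^{\beta|\operatorname{Im}z|}$. By the Paley–Wiener–Schwartz and Phragmén–Lindelöf theorems, a measurable $f:\mathbb R\to[-1,1]$ agrees almost everywhere with a member of $\mathcal B_\beta$ if and only if its Fourier transform is supported in $[-\beta,\beta]$. Bernstein's inequality states that $|f'|\le\beta$ on $\mathbb R$ for $f\in\mathcal B_\beta$ (Boas, 1954). The class $\mathcal B_\infty$ contains all measurable $f:\mathbb R\to[-1,1]$.

## 2. Setup

We consider the system
$$x(t+1)=Ax(t)+Ew(t)+Bu(t),\qquad y(t)=Cx(t)+Fw(t)\tag{1}$$
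with the compact constraint set $\mathcal Z=\{(x,u)\mid\bar Cx+\bar Du\le\bar c\}$. On $\mathcal Z$, the $i$th entry of $\bar Cx+\bar Du$ ranges over an interval, whose half-width we denote by $h_{(i)}$. The disturbance is
$$w(t)=W(t\omega),\qquad W(\theta)=w_0+\sum_{j=1}^k\big(w_{j,1}\sin\theta_j+w_{j,2}\cos\theta_j\big).$$
Throughout, **$\omega_1,\dots,\omega_k,2\pi$ are linearly independent over $\mathbb Q$**, which holds for almost every $\omega$. Performance is measured by
$$J=\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\|y(t)\|^2.$$

An *internal model of order $M$* is a real polynomial $p(z)=\sum_{i=0}^Mp_iz^{-i}$ with $p_0p_M\ne0$ that vanishes at $1$ and at every $e^{\pm i\omega_j}$. Its other zeros are arbitrary, and the minimal order is $2k+1$. A trajectory of (1) *settles on $p$* if it lies in $\mathcal Z$ for all large $t$ and
$$\sum_{i=0}^Mp_i\,x(t-i)\to0,\qquad \sum_{i=0}^Mp_i\,u(t-i)\to0.\tag{2}$$

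In the IMMPC, the two sums are finite linear combinations of the filtered errors $\tilde e_x$ and $\tilde e_u$. The convergence proof of Brändle and Allgöwer (2025, Section 4) shows that these errors tend to zero. Hence (2) covers every horizon, weight and filter for which that guarantee holds. We use no other property of the controller.

A *steady state* is a pair $(X,U)$ of real trigonometric polynomials with
$$X(\theta+\omega)=AX(\theta)+EW(\theta)+BU(\theta).\tag{3}$$
Let $J^\circledast(c)$ be the infimum of $\|CX+FW\|_2^2$ over the steady states with spectrum in $\{|\alpha|\le1\}$ for which $Z=\bar CX+\bar DU$ satisfies
$$\mathbb EZ_{(i)}+\sum_{j=1}^k\operatorname{amp}_j(Z_{(i)})\le c_{(i)}\quad\text{for all }i.\tag{4}$$
With safety margin $\sigma$ and the mean square as offset cost, $J^\circledast(\bar c-\sigma)$ is the cost of the optimal reachable trajectory of the minimal IMMPC.

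Adding frequencies gains nothing if their amplitudes are simply added to (4), since deleting them preserves feasibility and does not increase the cost. We therefore allow every trajectory that satisfies the actual constraints.

## 3. Steady-State Formulation

In this section, we reduce the problem to one about sparse trigonometric polynomials. Let $\mathcal P_M$ contain the real, possibly vector-valued trigonometric polynomials whose spectrum, together with $\{|\alpha|\le1\}$, has at most $M$ elements.

**Lemma 1.** *If a trajectory with cost $J$ settles on an internal model of order at most $M$, then there is a steady state $(X,U)\in\mathcal P_M$ with values in $\mathcal Z$ and $\|CX+FW\|_2^2\le J$.*

**Proof.** *Limit trajectories:* Let $\mathcal K$ be the set of triples $(x',u',\varphi)$ such that $(x',u'):\mathbb Z\to\mathcal Z$ is annihilated by $p$ and solves (1) with disturbance $W(t\omega+\varphi)$. A bounded two-sided sequence annihilated by $p$ is a linear combination of the exponentials $e^{i\nu t}$ with real $\nu$ and $p(e^{i\nu})=0$. Thus $\mathcal K$ is compact, and the average of $\|y'\|^2$ over $T$ steps converges uniformly on $\mathcal K$ to a continuous function $J_\infty$.

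By (2), every sequence of times $t_n\to\infty$ has a subsequence along which $(x(t_n+\cdot),u(t_n+\cdot),t_n\omega)$ converges pointwise to an element of $\mathcal K$. Fix $\epsilon>0$ and a sufficiently large $T$. The average of $\|y\|^2$ over every sufficiently late window of length $T$ is then at least $\min_{\mathcal K}J_\infty-\epsilon$. Hence $J\ge\min_{\mathcal K}J_\infty$.

*Unrelated frequencies:* Take a minimizer and keep only its terms with frequencies $\alpha^\top\omega$ modulo $2\pi$, where $\alpha\in\mathbb Z^k$. Different $\alpha$ give different frequencies, so the result is $(X,U)(t\omega+\varphi)$ for some $(X,U)\in\mathcal P_M$. The dynamics hold separately at each frequency, which gives (3). By Parseval's identity, the cost does not increase.

For the Fejér kernel $\mathcal F_n$ on $\mathbb T^k$, we have
$$(\mathcal F_n*(X,U))(\theta)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathcal F_n(\theta-t\omega-\varphi)\,(x'(t),u'(t)).$$
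The weights are nonnegative and their average tends to one, so this point lies in $\mathcal Z$. Letting $n\to\infty$ gives $(X,U)(\theta)\in\mathcal Z$. $\blacksquare$

To test our bounds, we use the *delay plant*
$$x(t+1)=u(t)-w(t),\qquad y=x,\qquad |u|\le1,\tag{5}$$
with $w(t)=\sum_ja_j\cos(\omega_jt+\varphi_j)$ and $a_j>0$. The peak and the RMS value of this disturbance are
$$L=\sum_ja_j,\qquad \kappa=\Big(\tfrac12\sum_ja_j^2\Big)^{1/2}.$$
The redundant constraint $|x|\le L+1$ makes $\mathcal Z$ compact. After a translation of the torus, $W=\sum_ja_j\cos\theta_j$. We define
$$\varepsilon_M=\inf\big\{\|U-W\|_2/\kappa\ \big|\ U\in\mathcal P_M,\ |U|\le1\big\}.$$

This is exactly the infimum of the relative error $\sqrt J/\kappa$ over all trajectories that settle on a model of order at most $M$. One inequality is Lemma 1. For the other, note that $2k$ samples of $w(t)=u(t)-x(t+1)$ reveal all amplitudes and phases. A causal controller can then apply $u(t)=U(t\omega+\varphi)$, which settles on the model with the zeros $e^{i\alpha^\top\omega}$ belonging to $U$, $W$ and the constants.

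*Remark.* The model need not know the actual disturbance. Convolution with $\prod_jP_{r_j}(\theta_j)$ replaces $a_j$ by $r_ja_j$. It enlarges neither the spectrum nor the peak of $U$, and it does not increase $\|U-W\|_2$. One model therefore serves all phases and all smaller amplitudes, with no larger absolute error.

## 4. Theoretical Limits

### 4.1 A bound for every plant

We start with a Bernstein inequality on a strip. Let $\psi(\lambda)=\frac4\pi\ln\lambda+3$.

**Lemma 2.** *Let $\Phi$ be a polynomial with $|\Phi|\le1$ on $[-1,1]$ and $|\Phi|\le\lambda$ on the unit disc, where $\lambda\ge1$. Set $\mu=\frac4\pi\ln\lambda$. Then*
$$|\Phi(\tanh\zeta)|\le e^{\mu|\operatorname{Im}\zeta|}\quad\text{for }|\operatorname{Im}\zeta|\le\pi/4,\tag{6}$$
*and $|\Phi'(0)|\le\psi(\lambda)$.*

**Proof.** The function $\tanh$ maps this strip into the closed unit disc and $\mathbb R$ into $[-1,1]$. The three-lines theorem on each half of the strip gives (6).

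If $\lambda\le3$, Cauchy's estimate gives $|\Phi'(0)|\le3$. Otherwise, integrate
$$\frac1{2\pi i}\,\frac{\Phi(\tanh\zeta)}{\zeta^2\cos\mu\zeta}$$
around the rectangle with corners $\pm n\pi/\mu\pm i\pi/4$, and let the integer $n$ tend to infinity. On the vertical sides $|\cos\mu\zeta|\ge1$, so their contribution vanishes. On the horizontal sides $|\cos\mu\zeta|\ge(\lambda-\lambda^{-1})/2$, and the integral of $|\zeta|^{-2}$ along each is at most $4$. Together they contribute at most $8/(\pi(1-\lambda^{-2}))<3$.

The pole at zero contributes $\Phi'(0)$. The remaining poles $(l+\frac12)\pi/\mu$ are real, and they contribute at most $\mu\pi^{-2}\sum_{l\in\mathbb Z}(l+\frac12)^{-2}=\mu$ in modulus. $\blacksquare$

Next, we bound the amplitudes that a bounded signal can have at the disturbance frequencies.

**Theorem 3.** *Let $U\in\mathcal P_M$ be scalar with $|U|\le1$. Then*
$$\sum_{j=1}^k\operatorname{amp}_j(U)\le\frac2\pi\ln M+3.\tag{7}$$
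*Furthermore, for every real $m\in(0,M]$ there is a set $\mathcal I$ of fewer than $m$ indices such that $\Sigma=\sum_{j\notin\mathcal I}\operatorname{amp}_j(U)$ satisfies*
$$M\ge m\,\frac{e^{\pi(\Sigma-3)/4}}{1+\Sigma}.\tag{8}$$

**Proof.** *Sum of all amplitudes:* Let $V$ be any real trigonometric polynomial with $|V|\le1$, and set $\lambda=\max\{1,\|\hat V\|_1\}$. After a translation, $\hat V(e_j)\ge0$ for all $j$. The polynomial
$$\Phi_V(z)=\sum_\alpha\hat V(\alpha)z^{|\alpha|}$$
is bounded by $\lambda$ on the disc. For $-1<r<1$, it equals $\mathbb E[V\prod_jP_r(\theta_j)]$ and is thus bounded by one. Lemma 2 gives
$$\sum_j\operatorname{amp}_j(V)=\Phi_V'(0)\le\psi(\lambda).\tag{9}$$
Since $\|\hat U\|_1\le\sqrt M\|U\|_2\le\sqrt M$, this proves (7).

*Removing a few frequencies:* Let $D=M/m$. Let $\Lambda_j$ contain those $\alpha$ in the spectrum of $U$ whose last nonzero entry is the $j$th. These sets are disjoint, so $\mathcal I=\{j\mid|\Lambda_j|>D\}$ has fewer than $m$ elements. Let $V$ be the average of $U$ over the variables with indices in $\mathcal I$, and define $\lambda$ as above. Then $\Sigma\le\psi(\lambda)$ by (9).

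*Bounding $\lambda$:* Define
$$Q_j=\frac1D\sum_{\alpha\in\Lambda_j,\ \hat V(\alpha)\ne0}\frac{\hat V(\alpha)}{|\hat V(\alpha)|}e^{i\alpha^\top\theta},\qquad R_z=\prod_{j=1}^k(1+zQ_j).$$
Each $Q_j$ is real, depends only on $\theta_1,\dots,\theta_j$, has mean zero in $\theta_j$, and satisfies $\|\hat Q_j\|_1\le1$. Hence $R_z$ is a probability density for $z\in[-1,1]$.

For complex $|z|\le1$, every Fourier coefficient of $R_z$ has modulus at most one. To see this, suppose it holds for the product $R$ of the first $j-1$ factors. It then holds for $zQ_jR$, because $\|\hat Q_j\|_1\le1$. The spectra of $R$ and $zQ_jR$ are disjoint, as $\alpha_j=0$ on the first and $\alpha_j\ne0$ on the second. So it holds for their sum.

Consequently, Lemma 2 applies to $z\mapsto\mathbb E[VR_z]$ with the same $\lambda$. The derivative at zero is $D^{-1}\sum_{\alpha\ne0}|\hat V(\alpha)|\ge(\lambda-1)/D$. Thus
$$\lambda\le1+D\psi(\lambda)\le D(1+\psi(\lambda)).$$
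With $\chi(v)=e^{\pi(v-3)/4}/(1+v)$, this reads $D\ge\chi(\psi(\lambda))$. The function $\chi$ increases on $[3,\infty)$ and is at most $1\le D$ on $[0,3]$. Hence $D\ge\chi(\Sigma)$, which is (8). $\blacksquare$

The right-hand side of (7) depends neither on $k$ nor on the added frequencies. Applying it to each constraint gives our first main result.

**Theorem 4.** *Every trajectory of (1) that settles on an internal model of order at most $M$ satisfies*
$$J\ \ge\ J^\circledast\Big(\bar c+\big(\tfrac2\pi\ln M+3\big)h\Big).$$

**Proof.** Take $(X,U)$ from Lemma 1 and set $Z=\bar CX+\bar DU$. Then $\mathbb EZ_{(i)}\le\bar c_{(i)}$, and $Z_{(i)}$ differs from a suitable constant by at most $h_{(i)}$. By (7),
$$\sum_j\operatorname{amp}_j(Z_{(i)})\le\big(\tfrac2\pi\ln M+3\big)h_{(i)}.$$
Delete all terms of $(X,U)$ with $|\alpha|>1$. The result still solves (3), its cost is no larger, and it satisfies (4) with the relaxed bounds. $\blacksquare$

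For a plant constrained only by $|u|\le1$, an internal model of order $M$ is therefore worth no more than an actuator with limit $\frac2\pi\ln M+4$.

### 4.2 A matching construction

We now show that a model of order about $k\,e^{\pi\beta L/2}$ can imitate a static nonlinearity from $\mathcal B_\beta$. Here and below, $W$, $L$ and $\kappa$ refer to the delay plant, and $s=W/L$.

**Lemma 5.** *Let $\delta\in(0,1)$, $\rho=1-\delta$, $f\in\mathcal B_\beta$ with $\beta<\infty$, and $U_0=f(L\operatorname{artanh}(\rho s))$. There is a constant $c_\delta$, depending only on $\delta$, such that for every $M\ge c_\delta k\,e^{\pi\beta L/2}$ some $U\in\mathcal P_M$ satisfies*
$$|U|\le1,\qquad \|(1+2\delta)U-U_0\|_2\le2\delta\|s\|_2.$$

**Proof.** *Truncation:* Write $g(z)=f(L\operatorname{artanh}(\rho z))=\sum_ng_nz^n$, where the $g_n$ are real. Set $\tau=\arctan\sqrt\rho<\pi/4$. Since $|\operatorname{Im}\operatorname{artanh}v|\le\arctan|v|$ for $|v|<1$, we have $|g|\le e^{\beta L\tau}$ on $|z|=\rho^{-1/2}$. Cauchy's estimate gives $|g_n|\le e^{\beta L\tau}\rho^{n/2}$, so
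$$\sum_n|g_n|\le\lambda:=\frac{e^{\beta L\tau}}{1-\sqrt\rho}.$$
Let $d$ be the least positive integer with $\lambda\rho^{d/2}\le\delta$, and set $U_1=\sum_{n\le d}g_ns^n$. Then $|U_1-U_0|\le\delta|s|$. Because $\|\hat s\|_1=1$, we can write
$$U_1=\sum_{|\alpha|\le d}\gamma_\alpha\cos(\alpha^\top\theta),\qquad \gamma_\alpha\in\mathbb R,\qquad \lambda_1:=\sum_\alpha|\gamma_\alpha|\le\lambda.$$
If $\lambda_1=0$, take $U=0$.

*Sampling:* Otherwise, draw $N=\lceil8\lambda^2\delta^{-2}k\ln(28d)\rceil$ independent indices $\alpha_l$ with probabilities $|\gamma_\alpha|/\lambda_1$. Set
$$U_2=\frac{\lambda_1}N\sum_{l=1}^N\operatorname{sign}(\gamma_{\alpha_l})\cos(\alpha_l^\top\theta),\qquad \Delta=U_2-U_1.$$
At a fixed $\theta$, Hoeffding's inequality bounds the probability of $|\Delta(\theta)|>\delta/2$ by $2(28d)^{-k}$. So with probability at least $1/2$, we have $|\Delta|\le\delta/2$ on the uniform grid with $7d$ points per axis.

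Every point is within $\pi/(7d)$ of this grid in each coordinate. By Bernstein's inequality along the connecting line, $\Delta$ changes over this distance by at most $\frac\pi7\max|\Delta|\le\frac12\max|\Delta|$. The bound on the grid therefore implies $|\Delta|\le\delta$ everywhere.

The expectation of $\|\Delta\|_2^2$ is at most $\lambda^2/N\le\delta^2/(8k)$. So with probability at least $3/4$, we have $\|\Delta\|_2\le\delta/\sqrt{2k}\le\delta\|s\|_2$.

Choose a sample for which both events occur. Then $U=U_2/(1+2\delta)$ satisfies both claimed bounds and belongs to $\mathcal P_{2N+2k+1}$. Finally, $2N+2k+1\le c_\delta k\,e^{\pi\beta L/2}$, because $2\tau<\pi/2$ and $d$ grows at most linearly in $1+\beta L$. $\blacksquare$

The even moments of $\cos\theta_j$ are at most those of a Gaussian with the same variance, and the odd moments vanish. By independence,
$$\mathbb EW^{2n}\le(2n-1)!!\,\kappa^{2n}.\tag{10}$$
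We can now bound the order needed to reject a fraction $\eta$ of the disturbance.

**Theorem 6.** *Consider the delay plant with $L\ge2$, and let $\eta\in(0,1]$.*

*(i) If all amplitudes are equal and $\varepsilon_M\le1-\eta$, then*
$$M\ge\max\Big\{e^{\pi(\eta L-3)/2},\ \frac k{L^2}\,e^{\pi(\eta L-4)/4}\Big\}.$$

*(ii) For arbitrary amplitudes, $\delta\in(0,1)$ and $M\ge c_\delta k\,e^{\pi\eta L/2}$,*
$$\varepsilon_M\le1-\eta+3\kappa^2+4\delta.$$

**Proof.** *Necessity:* For equal amplitudes, $\kappa=L/\sqrt{2k}$. For every index set $\mathcal I$, Parseval's identity gives $\|U-W\|_2^2\ge\frac12\sum_{j\notin\mathcal I}(L/k-\operatorname{amp}_j(U))^2$. By the Cauchy–Schwarz inequality,
$$\frac{\|U-W\|_2}\kappa\ge1-\frac{|\mathcal I|}k-\frac1L\sum_{j\notin\mathcal I}\operatorname{amp}_j(U).\tag{11}$$
The claimed bounds are continuous in $\eta$, so we may assume that some admissible $U$ has relative error at most $1-\eta$. Taking $\mathcal I=\emptyset$ and using (7) gives the first bound.

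The second bound is trivial if $\eta L\le4$. Otherwise, take $\mathcal I$ from Theorem 3 with $m=k/L$. Then (11) gives $\Sigma\ge\eta L-1>3$, and the claim follows from (8) and the monotonicity of $\chi$.

*Sufficiency:* Apply Lemma 5 to $f(z)=\sin(\eta z)$. We have
$$|U_0-\eta\rho W|\le\min\{2,\ L|\operatorname{artanh}(\rho s)-\rho s|\}+\tfrac16|W|^3.$$
If $|\rho s|\le0.8$, the minimum is at most $L|s|^3\le|W|^3/4$. Otherwise $|W|>1.6$, and the minimum is at most $2\le|W|^3/2$. By (10),
$$\|U_0-\eta\rho W\|_2\le\tfrac23\sqrt{15}\,\kappa^3\le3\kappa^3.$$
Using $2\|s\|_2\le\kappa$ and $\rho/(1+2\delta)\ge1-3\delta$, we obtain
$$\|U-W\|_2\le\delta\kappa+3\kappa^3+\Big(1-\frac{\eta\rho}{1+2\delta}\Big)\kappa\le(1-\eta+3\kappa^2+4\delta)\kappa.\qquad\blacksquare$$

The two parts have the same leading exponent when the peak is large and the RMS value is small.

**Corollary 7.** *Consider the delay plant with equal amplitudes. Let $k\to\infty$ with $L/\ln k\to\infty$, $\kappa\to0$ and $2\ln M/(\pi L)\to\beta$. Then*
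$$\varepsilon_M\to\max\{1-\beta,0\}.$$
*In particular, Theorem 4 becomes false if $\frac2\pi\ln M+3$ is replaced by $c_1\ln M+c_2$ with constants $c_1<2/\pi$ and $c_2$.*

**Proof.** The lower bound follows from (7) and (11). For the upper bound, use $U=0$ if $\beta=0$. Otherwise, Theorem 6(ii) eventually applies for every $\delta$ and every $\eta<\min\{\beta,1\}$.

For the last claim, take $L=k^{1/4}$ and $\beta=1$, so that $\varepsilon_M\to0$. The modified theorem and (11) would give $\varepsilon_M\ge1-(1+c_1\ln M+c_2)/L\to1-\pi c_1/2>0$. $\blacksquare$

### 4.3 The exact trade-off at fixed power

We finally keep the RMS value $\kappa$ fixed, as is natural when an actuator is sized for the power of the disturbance. For a centered Gaussian variable $\xi$ with variance $\kappa^2$, define
$$\mathcal E(\kappa,\beta)=\frac1\kappa\inf_{f\in\mathcal B_\beta}\|f(\xi)-\xi\|_2.$$
For $\beta=\infty$, the minimizer is the clipping function $\operatorname{sat}(v)=\max\{-1,\min\{v,1\}\}$. The input $u=\operatorname{sat}(w)$ is pointwise optimal for (5), so no controller of any kind does better.

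**Theorem 8.** *Consider the delay plant with equal amplitudes and fixed $\kappa>0$, so that $L=\kappa\sqrt{2k}$. If $k\to\infty$ and $2\ln M/(\pi L)\to\beta\in[0,\infty]$, then*
$$\varepsilon_M\to\mathcal E(\kappa,\beta).$$
*Moreover, for any sequence of orders $M$, we have $\varepsilon_M\to1$ if and only if $\ln M/\sqrt k\to0$, and $\varepsilon_M\to\mathcal E(\kappa,\infty)$ if and only if $\ln M/\sqrt k\to\infty$.*

**Proof.** *A limiting nonlinearity:* Choose admissible $U_k\in\mathcal P_M$ whose relative errors are within $1/k$ of $\varepsilon_M$. Pass to a subsequence along which these errors tend to $\liminf\varepsilon_M$. By tightness and the central limit theorem, $(U_k,W)$ converges in law along a further subsequence to a pair $(Y,\xi)$ with $|Y|\le1$.

Define $f\in\mathcal B_\infty$ by $f(\xi)=\mathbb E[Y\mid\xi]$. Lower semicontinuity and Jensen's inequality give
$$\kappa\liminf\varepsilon_M\ge\|Y-\xi\|_2\ge\|f(\xi)-\xi\|_2.$$
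For the lower bound, it remains to show that $f$ agrees almost everywhere with a member of $\mathcal B_\beta$ when $\beta<\infty$.

*Its bandwidth:* Let $H_k(z)=\Phi_{U_k}(\tanh(z/L))$, with $\Phi_{U_k}$ as in the proof of Theorem 3. By (6) with $\lambda=\sqrt M$,
$$|H_k(z)|\le\exp\Big(\frac{2\ln M}{\pi L}|\operatorname{Im}z|\Big)\quad\text{for }|\operatorname{Im}z|\le\frac{\pi L}4.$$
These strips exhaust the plane. By Montel's theorem, a subsequence of the $H_k$ converges locally uniformly to some $H\in\mathcal B_\beta$.

To identify $H$, fix $v\in\mathbb R$ and set $r=\tanh(v/L)$ and $\Pi_k=\prod_jP_r(\theta_j)$. Then $H_k(v)=\mathbb E[U_k\Pi_k]$, and
$$\ln\Pi_k=k\ln(1-r^2)+\frac{2rk}LW+r^2\sum_j\cos2\theta_j+O(k|r|^3).$$
Since $r=O(k^{-1/2})$, the last two terms tend to zero in probability. Furthermore, $kr^2\to v^2/(2\kappa^2)$ and $2rk/L\to v/\kappa^2$. The second moments $\mathbb E\Pi_k^2=((1+r^2)/(1-r^2))^k$ are bounded, so the products $U_k\Pi_k$ are uniformly integrable. Therefore
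$$H(v)=\mathbb E\Big[Y\exp\Big(\frac{v\xi}{\kappa^2}-\frac{v^2}{2\kappa^2}\Big)\Big]=\mathbb Ef(\xi+v).$$

Thus $H$ is the convolution of $f$ with a Gaussian density. The Fourier transform of this density is smooth and has no zeros, so the transforms of $f$ and $H$ have the same support. This support lies in $[-\beta,\beta]$, which proves $\liminf\varepsilon_M\ge\mathcal E(\kappa,\beta)$.

*Attainability:* Let $0<\beta<\infty$ and $f\in\mathcal B_\beta$. Apply Lemma 5 to $f(\rho\,\cdot)\in\mathcal B_{\rho\beta}$. Its condition on $M$ holds eventually, since $\rho<1$ and $L/\ln k\to\infty$. The pair $(U_0,W)$ converges in law to $(f(\rho^2\xi),\xi)$, and $\|s\|_2\to0$. By (10), $W^2$ is uniformly integrable. Hence
$$\kappa\limsup\varepsilon_M\le\Big\|\frac{f(\rho^2\xi)}{1+2\delta}-\xi\Big\|_2.$$
Now let $\delta\to0$ and take the infimum over $f$.

For $\beta=0$, the class contains only constants, so $\mathcal E(\kappa,0)=1$ is attained by $U=0$. For $\beta=\infty$, apply the preceding argument to the Fejér means of $\operatorname{sat}$. They have finite bandwidth, are bounded by one, and converge pointwise to $\operatorname{sat}$.

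*The two equivalences:* By passing to subsequences, it suffices to show that
$$\mathcal E(\kappa,\infty)<\mathcal E(\kappa,\beta)<1\quad\text{for }0<\beta<\infty.$$
The infimum over $\mathcal B_\beta$ is attained by Montel's theorem. The minimizer over $\mathcal B_\infty$ is $\operatorname{sat}$, uniquely up to null sets, and it is not entire. This gives the first inequality. The second follows by taking a small positive multiple of $\sin(\beta\,\cdot)$, since $\mathbb E[\xi\sin\beta\xi]>0$. $\blacksquare$

Theorem 8 gives the order of the internal model a concrete meaning. The designer may choose all $M$ frequencies freely. In the limit, the best choice performs exactly like the best bounded static function of the disturbance with bandwidth $2\ln M/(\pi L)$.

## 5. Comparison

First, we compare with the MPC results. Brändle and Allgöwer (2025, 2026) prove optimality within a given internal model, whereas Theorems 4, 6 and 8 range over all models of a given order. The trajectories of Lemma 5 rely on cancellation between frequencies. To use them as artificial references, the sum of amplitudes in the original IMMPC must be replaced by an exact admissibility condition, as in the robust version.

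Next, we turn to the mathematical precedents. Pisier (1980) bounded the Rademacher projection of an $M$-dimensional normed space by $O(\ln M)$, and Bourgain (1984) showed that this order is optimal. Iyer et al. (2020) deduced the analogue of (7) on the Boolean cube, with an unspecified constant. The logarithmic order of growth is thus theirs. The use of a complex smoothing parameter and the three-lines theorem also belongs to this theory. Aubrun and Szarek (2017, Chapter 7) give a version of Lemma 2 with a larger constant.

The sampling in Lemma 5 follows Bruck and Smolensky (1992), with the grid argument for random polynomials from Kahane (1985). Riesz products with a free parameter, used for (8), go back to work on Sidon sets (Drury, 1970). Spare frequencies are also used to lower peaks in multicarrier communication, and Boche and Farrell (2011) study the limits of that method for harmonic carriers.

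An unspecified constant in (7) determines the required order only up to a power. To our knowledge, the sharp constant, the dependence on $k$ in Theorem 6, the limit law in Theorem 8 and their consequences for constrained regulation are new.

Finally, we state the scope of the results.

- Rational independence cannot be dropped from (7). With $k$ harmonics of one frequency, Rudin–Shapiro polynomials have bounded peak and an amplitude sum of order $\sqrt k$.
- For $L=O(\ln k)$, Theorem 6 leaves a gap. The coefficient of $\eta L$ in $\ln(M/k)$ is $\pi/4$ in our lower bound and $\pi/2$ in our construction.
- The number $M$ is the order of the linear model in (2), not the state dimension of an arbitrary controller. Clipping an exact prediction of $w$ needs only $O(k)$ states, but for $L>1$ it leaves the class we study.

## 6. Example

We consider the delay plant with $k=800$ sinusoids of amplitude $0.02$, so that $L=16$ and $\kappa=0.4$. The minimal model has order $1601$. By (4) and (11), its best input is $w/16$.

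For the clipped input, we use $\max\{|v|-1,0\}\le\frac{27}{256}v^4$ and (10). Its relative error is at most $\frac{27}{256}\sqrt{105}\,\kappa^3<0.07$. The bounds for larger models follow from (7) and (11).

| Controller | Relative RMS error |
|---|---|
| Minimal IMMPC, margin $\sigma\to0$ | $0.9375$ |
| Any internal model of order at most $10^4$ | at least $0.44$ |
| Any internal model of order at most $10^6$ | at least $0.26$ |
| Any internal model of order at most $10^8$ | at least $0.079$ |
| Clipped prediction $u=\operatorname{sat}(w)$ | below $0.07$ |

The actuator is strong enough to remove more than 93% of the RMS error. A controller that settles on an internal model needs an order above $10^8$ to do the same.

## 7. Summary

In this work, we bounded what a larger internal model can gain under constraints when the disturbance frequencies are rationally independent. For every linear plant with compact polytopic constraints, the gain is at most that of relaxing the constraints by $\frac2\pi\ln M+3$ half-widths, and the leading constant is optimal. For the delay plant with many equal sinusoids at fixed power, the limiting error is that of the best band-limited static nonlinearity. The exact trade-off for unequal amplitudes and general plants remains open, as does the sharp constant for models of order polynomial in $k$.
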